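# A Short Proof of Neighborhood Consistency for Weight Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial robustness is usually measured with one radius for all inputs. Bhattacharjee and Chaudhuri replaced this radius by regions that adapt to the data. Their main theorem gives conditions under which a weight function attains the Bayes optimal accuracy while being robust on these regions. We give a one-page proof of that theorem. The idea is to center the labels, so that the weighted vote splits into a noise term and a bias term that can be treated separately. A single application of Cauchy–Schwarz to the level sets of the weights bounds the noise over the whole space, and a short compactness argument handles the bias. The only concentration result needed is Hoeffding's inequality.

## 1 Introduction

In robust classification, each input $x$ comes with a region of allowed perturbations, and a classifier gets credit at $x$ only if it outputs the correct label throughout that region. The customary region is a ball of fixed radius. This fits poorly when the classes are close together in one part of the space and far apart in another.

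Bhattacharjee and Chaudhuri [4] therefore let the region around $x$ grow with the distance to the opposite class. They call an algorithm *neighborhood consistent* if its robust accuracy on these regions tends to the Bayes optimal accuracy. Their main result [4, Theorem 11] is an analogue of Stone's theorem [12]. It says that a weight function is neighborhood consistent if its weights are uniformly local, are uniformly small, and pick out few subsets of the sample. Their guarantees for nearest neighbors and kernel classifiers are derived from it.

The difficulty is that one sample must produce the right vote at infinitely many points. The proof in [4, Appendix B.3] handles this with eight lemmas and three auxiliary definitions. It works with the raw labels, whose sums have a predictable sign only over large groups of training points from one side of the decision boundary. As a result, the geometry of the regions and a cutoff on the group size must be carried through the probabilistic argument.

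In this work, we subtract from each label its conditional mean. The proof then has three steps.

1. **Noise.** The weighted sum of the centered labels is small at every point of $\mathbb R^d$ at once. This step involves no regions, classes or cutoff.
2. **Bias.** The weighted sum of the conditional means has the correct sign, with a margin, on the region of any one fixed input.
3. **Averaging.** Each fixed input is therefore classified robustly with probability tending to one. Dominated convergence finishes the proof.

We obtain the full theorem, with no assumption beyond those used in the original proof. Sections 2 to 4 give the definitions and statements, and Section 5 compares the two arguments. The complete proof is Appendix A.

## 2 Preliminaries

Let $\rho$ be a metric on $\mathbb R^d$, with closed balls $B(x,r)$. A data distribution $\mathcal D=(\mu,\eta)$ on $\mathbb R^d\times\{\pm1\}$ consists of the law $\mu$ of the instance and the function $\eta(x)=\Pr[y=+1\mid x]$. We write
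$$m(x)=2\eta(x)-1=\mathbb E[y\mid x].$$
The support $\operatorname{supp}(\mu)$ is the set of $x$ with $\mu(B(x,r))>0$ for all $r>0$. It is closed and has full measure. As in [4, Appendix B.3], we regard $\eta$ as a function on the support. The proof is unchanged if $\eta$ is given on all of $\mathbb R^d$.

The **Bayes optimal classifier** $g$ equals $+1$ where $m\ge0$ and $-1$ elsewhere. Its accuracy is $A(g,\mathcal D)=\int\max(\eta,1-\eta)\,d\mu$.

**Definition 1.** For a collection $\mathcal U=\{U_x\}$ of robustness regions, the **astuteness** of a classifier $f$ is
$$A_{\mathcal U}(f,\mathcal D)=\Pr_{(x,y)\sim\mathcal D}\big[f(z)=y\text{ for all }z\in U_x\big].$$

**Non-parametric classifiers.** From a sample $S=((x_1,y_1),\dots,(x_n,y_n))\sim\mathcal D^n$, a **weight function** $W$ builds weights $w_i^S(z)\ge0$ with $\sum_i w_i^S(z)=1$ for each $z\in\mathbb R^d$. The weights depend on $S$ only through $x_1,\dots,x_n$. The prediction $W_S(z)$ is the sign of the vote $\sum_i w_i^S(z)y_i$. The rule for tied votes will not matter.

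We take the weights to be Borel functions of $(x_1,\dots,x_n,z)$. The events below are built from projections of Borel sets, so they are measurable once the measures are completed. If the weights use independent randomness, for instance to break ties, we condition on it together with the instances.

## 3 Neighborhood Preserving Regions

Let $\mu^+$, $\mu^-$ and $\mu^{1/2}$ be the sets on which $m$ is positive, negative and zero. The *neighborhood preserving Bayes optimal classifier* of [4] extends $g$ beyond the support by following the nearest class. Convergence to it is measured with the following regions.

**Definition 2** ([4]). Let $0<\kappa<1$. Put $N_x=\mu^-\cup\mu^{1/2}$ for $x\in\mu^+$, and $N_x=\mu^+\cup\mu^{1/2}$ for $x\in\mu^-$. In both cases let
$$V_x^\kappa=\{z\in\mathbb R^d:\rho(x,z)<\kappa\,\rho(z,N_x)\}.$$
For $x\in\mu^{1/2}$, let $V_x^\kappa=\{x\}$. Write $\mathcal V^\kappa=\{V_x^\kappa\}$.

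**Standing assumptions.** Three assumptions are absent from the theorem's statement in [4] but are used in its proof. We make them explicit and keep them throughout.

- **(R1)** $\eta$ is continuous. This is invoked in the proof of [4, Lemma 23].
- **(R2)** Closed bounded sets are compact, as they are for every norm. This is used in the same proof.
- **(R3)** The sets $N_x$ are nonempty, so the distances in Definition 2 are finite. This is used in [4, Lemma 20] to bound the regions.

Appendix B shows that the theorem becomes false if any one of them is dropped. By (R1), $N_x$ is closed, so $x\in V_x^\kappa$.

### 3.1 Neighborhood Consistency

**Definition 3** ([4]). $W$ is **neighborhood consistent** with respect to $\mathcal D$ if, for all $0<\kappa<1$ and $\epsilon>0$,
$$\lim_{n\to\infty}\ \Pr_{S\sim\mathcal D^n}\big[A_{\mathcal V^\kappa}(W_S,\mathcal D)\ge A(g,\mathcal D)-\epsilon\big]=1.$$

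## 4 Neighborhood Consistent Weight Functions

### 4.1 Splitting Numbers

The hypotheses use a local distance scale and a measure of the complexity of the weights.

**Definition 4.** The **probability radius** of $z\in\mathbb R^d$ is $r_p(z)=\inf\{r\ge0:\mu(B(z,r))\ge p\}$.

**Definition 5** ([4]). The **splitting number** $T(W,S)$ counts the distinct sets
$$W_{z,\alpha,\beta}=\{i:\rho(z,x_i)\le\alpha,\ w_i^S(z)\ge\beta\},\qquad z\in\mathbb R^d,\ \alpha\ge0,\ 0\le\beta\le1.$$

We also name the largest single weight and the largest total weight given to distant points:
$$M_n=\sup_{z\in\mathbb R^d}\max_i w_i^S(z),\qquad L_n(p)=\sup_{z\in\mathbb R^d}\sum_{i=1}^n w_i^S(z)\,\mathbf 1\{\rho(z,x_i)>r_p(z)\}.$$

### 4.2 Sufficient Conditions for Neighborhood Consistency

**Theorem 6** ([4, Theorem 11]). *Suppose that a weight function $W$, a distribution $\mathcal D$ and positive integers $t_n$ satisfy the following as $n\to\infty$, with expectations over $S\sim\mathcal D^n$.*

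1. *$W$ is consistent for accuracy with respect to $\mathcal D$.*
2. *$\mathbb E[L_n(p)]\to0$ for every $0<p<1$.*
3. *$\mathbb E[t_nM_n]\to0$.*
4. *$\mathbb E[\log T(W,S)]/t_n\to0$.*

*Then $W$ is neighborhood consistent with respect to $\mathcal D$.*

**Remarks.** Condition 1 is listed to match [4]. Neither proof uses it.

Our argument for an input $x$ looks only at points $z\in V_x^\kappa$. It is therefore enough for conditions 2 to 4 to hold with $z$ restricted to $V_x^\kappa$, separately for each $x$ and $\kappa$. This includes the variant used for kernel classifiers in [4, Appendix B.5], where $z$ ranges over a compact set containing all the regions.

### 4.3 Noise and Bias

The proof rests on two lemmas. The first concerns the largest deviation of the vote from its conditional mean,
$$Z_n=\sup_{z\in\mathbb R^d}\Big|\sum_{i=1}^n w_i^S(z)\big(y_i-m(x_i)\big)\Big|.$$

**Lemma 7** (Noise). *For every weight function and every $a>0$,*
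$$\Pr[Z_n>a\mid x_1,\dots,x_n]\le 2\,T(W,S)\,e^{-a^2/(2M_n)}.$$

At a single point $z$, Hoeffding's inequality gives the bound $2e^{-a^2/(2M_n)}$. So the supremum over $\mathbb R^d$ costs no more than a union bound over $T(W,S)$ points, even when there are infinitely many weight vectors.

The second lemma does not involve the sample. It says that the conditional means near any point of $V_x^\kappa$ favor the label $g(x)$.

**Lemma 8** (Bias). *Let $0<\kappa<1$, and let $x\in\operatorname{supp}(\mu)$ have $m(x)\ne0$. There is $0<p<1$ such that*
$$g(x)\,m(u)\ge p\qquad\text{for all } z\in V_x^\kappa\text{ and } u\in B(z,r_p(z))\cap\operatorname{supp}(\mu).$$

## 5 Related Work

For a fixed robustness radius, Wang, Jha and Chaudhuri [14] analyze nearest neighbors, and Yang et al. [15] introduce the $r$-optimal classifier. Bhattacharjee and Chaudhuri [3] give conditions for weight functions to converge to that classifier on separated or pruned data. Chowdhury and Urner [6] independently propose an adaptive notion of robustness, and study data augmentation for the 1-nearest neighbor rule under deterministic labels. Probability radii appear in the work of Chaudhuri and Dasgupta [5].

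The closest work is [4], which contains the only earlier proof of Theorem 6 that we know of. From it we keep the idea of conditioning on the instances and applying Hoeffding's inequality to the sets counted by $T(W,S)$. Our integral over level sets is the continuous form of its summation by parts, and our Lemma 8 is essentially its Lemma 23 with a different proof. The arguments differ as follows.

| Task | In [4] | Here |
|---|---|---|
| Control the labels | Build set systems that depend on a margin, and bound the sets larger than $t_n$ (Definitions 25 and 26, Lemma 27) | One bound for the centered labels on all level sets |
| Pass from sets to votes | Truncate by distance, sort the weights, sum by parts, and estimate three pieces (Lemma 28) | One application of Cauchy–Schwarz |
| Find a margin | Close the regions, minimize a distance gap, then minimize $\eta$ over the closure of a union of balls (Lemmas 20 and 23) | One convergent subsequence |
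| Pass to astuteness | Find parameters that cover most inputs together, then combine events for each class (Definition 22, Lemmas 21, 24, 29 and 30) | Dominated convergence |

The cases of finite support and of $T(W,S)=1$, which [4] sets aside, need no separate treatment.

The tools we use are classical. Splitting off the noise and taking a union bound over neighbor sets is the usual route to uniform bounds for nearest neighbor regression, as in Kpotufe [11] and Jiang [10]. Bettinger, Portier and Saumard [2, Theorem 2] bound the noise over a family of sets with the same square-root normalization that we use. Their bound is the counterpart of Lemma 7 for weights that are uniform on a set. Integrating normalized bounds over level sets is a device of Vapnik [13] and of Cortes, Greenberg and Mohri [7]; see also Baraud [1] on VC-major classes. Proving convergence at each input and then integrating goes back at least to Cover and Hart [8]. Our contribution is to show that these tools reduce Theorem 6 to the argument in Appendix A.

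## Appendix A: Proofs

We use Hoeffding's inequality [9] in this form. If $\xi_1,\dots,\xi_k$ are independent, have mean zero, and each lies in an interval of length $2$, then $\Pr[|\sum_i\xi_i|>s]\le2e^{-s^2/(2k)}$ for all $s>0$.

### A.1 Proof of Lemma 7

Condition on $x_1,\dots,x_n$. This fixes the weights, and the variables $\xi_i=y_i-m(x_i)$ satisfy the hypotheses of Hoeffding's inequality.

Each level set $R(z,\beta)=\{i:w_i^S(z)\ge\beta\}$, with $0\le\beta\le1$, equals $W_{z,\alpha,\beta}$ for large $\alpha$. So there are at most $T(W,S)$ level sets. By Hoeffding's inequality and a union bound, except with probability at most $2T(W,S)e^{-a^2/(2M_n)}$, every level set $R$ satisfies
$$\Big|\sum_{i\in R}\xi_i\Big|\le a\sqrt{|R|/M_n}.\tag{1}$$

Assume (1) and fix any $z$. We have $w_i^S(z)=\int_0^{M_n}\mathbf 1\{i\in R(z,\beta)\}\,d\beta$, and summing over $i$ gives $\int_0^{M_n}|R(z,\beta)|\,d\beta=1$. By (1) and Cauchy–Schwarz,
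$$\Big|\sum_i w_i^S(z)\xi_i\Big|=\Big|\int_0^{M_n}\sum_{i\in R(z,\beta)}\xi_i\,d\beta\Big|\le a\int_0^{M_n}\sqrt{\frac{|R(z,\beta)|}{M_n}}\,d\beta\le a\Big(\int_0^{M_n}|R(z,\beta)|\,d\beta\Big)^{1/2}=a.$$
Hence $Z_n\le a$. ∎

### A.2 Proof of Lemma 8

Suppose that no $p$ works. Then for every $j\ge2$ there are $z_j\in V_x^\kappa$ and $u_j\in\operatorname{supp}(\mu)$ with $g(x)m(u_j)<1/j$ and
$$\rho(z_j,u_j)\le r_{1/j}(z_j)\le\rho(z_j,x)+r_{1/j}(x).\tag{2}$$
The second inequality holds because $B(x,r)\subseteq B(z_j,\rho(z_j,x)+r)$ for every $r$. Since $x$ is in the support, $r_{1/j}(x)\to0$.

The sequence $z_j$ is bounded, because $\kappa<1$ and
$$\rho(x,z_j)<\kappa\rho(z_j,N_x)\le\kappa\rho(x,z_j)+\kappa\rho(x,N_x).$$
By (2), the sequence $u_j$ is bounded too. By (R2), we may pass to a subsequence with $z_j\to z$ and $u_j\to u\in\operatorname{supp}(\mu)$. By (R1), $g(x)m(u)\le0$, which means that $u\in N_x$. Taking limits in (2) and in the inequality defining $V_x^\kappa$ gives
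$$\rho(z,u)\le\rho(z,x)\le\kappa\rho(z,N_x)\le\kappa\rho(z,u).$$
As $\kappa<1$, all these distances are zero. So $x=z=u\in N_x$, a contradiction. ∎

### A.3 Proof of Theorem 6

**Noise.** By conditions 2 to 4 and Markov's inequality, $L_n(p)$, $t_nM_n$ and $\log T(W,S)/t_n$ tend to $0$ in probability. For each $a>0$, the bound in Lemma 7 equals
$$2\exp\Big(-t_n\Big[\frac{a^2}{2t_nM_n}-\frac{\log T(W,S)}{t_n}\Big]\Big).$$
The bracket tends to $+\infty$ in probability and $t_n\ge1$. So $\Pr[Z_n>a\mid x_1,\dots,x_n]\to0$ in probability, and bounded convergence gives $\Pr[Z_n>a]\to0$.

**Bias.** Fix $0<\kappa<1$ and $x\in\operatorname{supp}(\mu)$ with $m(x)\ne0$, and take $p$ from Lemma 8. Almost surely, all the $x_i$ lie in the support. Since $|m|\le1$, every $z\in V_x^\kappa$ and every $i$ then satisfy
$$g(x)m(x_i)\ge p-2\cdot\mathbf 1\{\rho(z,x_i)>r_p(z)\}.$$
Multiply by $w_i^S(z)$, sum over $i$, and replace $m(x_i)$ by $y_i$ at a total cost of at most $Z_n$. This gives
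$$\inf_{z\in V_x^\kappa}\ g(x)\sum_i w_i^S(z)y_i\ \ge\ p-2L_n(p)-Z_n.$$
The right side tends to $p>0$ in probability. So with probability tending to $1$, $W_S$ equals $g(x)$ on all of $V_x^\kappa$.

**Averaging.** Let $F_S$ be the set of $x\in\operatorname{supp}(\mu)$ with $m(x)\ne0$ such that $W_S$ differs from $g(x)$ somewhere on $V_x^\kappa$. We have shown that $\Pr_S[x\in F_S]\to0$ for every $x$. By Fubini's theorem and dominated convergence,
$$\mathbb E[\mu(F_S)]=\int\Pr_S[x\in F_S]\,d\mu(x)\to0.$$

Now let $x\in\operatorname{supp}(\mu)\setminus F_S$. Then $W_S$ is constant on $V_x^\kappa$, and its value matches the label of $x$ with probability $\max(\eta(x),1-\eta(x))$. This includes the case $m(x)=0$, where $V_x^\kappa=\{x\}$ and either prediction is right with probability $1/2$. Therefore
$$A_{\mathcal V^\kappa}(W_S,\mathcal D)\ge A(g,\mathcal D)-\mu(F_S).$$
By Markov's inequality, $\Pr[\mu(F_S)>\epsilon]\to0$ for every $\epsilon>0$, which proves the theorem. ∎

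## Appendix B: The Standing Assumptions Cannot Be Dropped

This appendix is not part of the proof. It shows that (R1) to (R3) are needed for the theorem itself.

Let $W$ be $k_n$-nearest neighbors on the line, with $k_n=\lceil n^{1/3}\rceil$ and distance ties broken to the left. Let $t_n=\lceil n^{1/6}\rceil$. The four conditions of Theorem 6 hold whenever $\mu$ has a density:

1. In Euclidean space, $k_n$-nearest neighbors is consistent when $k_n\to\infty$ and $k_n/n\to0$ [12].
2. By the Glivenko–Cantelli theorem, with probability tending to $1$ every interval of mass at least $p$ contains at least $k_n$ sample points. In that case $L_n(p)=0$.
3. $t_nM_n=t_n/k_n\to0$.
4. Each $W_{z,\alpha,\beta}$ indexes consecutive sample points, so $T(W,S)\le n^2+1$.

**Without (R1).** Let $\mu$ be uniform on $[0,1]\cup[3,4]$. Set $\eta(0)=1$, $\eta(u)=(1+u)/2$ on $(0,1]$, and $\eta=0$ on $[3,4]$. The Bayes accuracy is $7/8$.

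Let $z$ be the leftmost sample point. Its neighbors are the $k_n$ leftmost sample points. For large $n$, the number of sample points in $(0,4k_n/n]$ is binomial with mean $2k_n$. So with probability tending to $1$, this interval contains all the neighbors of $z$. Their labels are then within total variation distance $2k_n^2/n\to0$ of independent fair signs. Hence, with probability tending to $1/2$, we have $z\in(0,1]$ and $W_S(z)=-1$.

On that event $z\in V_x^{1/2}$ for every $x\in(0,1]$, since $|x-z|<1\le(3-z)/2$. The astuteness is then at most $\Pr[y=-1]=5/8$, so $W$ is not neighborhood consistent.

**Without (R2).** Restrict the same example to the space $(0,\infty)$. This space is isometric to $\mathbb R$ with the metric $\rho(v,v')=|e^v-e^{v'}|$. Now $\eta$ is continuous on the support, and the argument is unchanged.

**Without (R3).** Suppose $N_x$ is empty and we set $\rho(z,\emptyset)=\infty$, so that $V_x^\kappa=\mathbb R^d$. If the support is compact, Lemma 8 holds with $p=\min(1/2,\min|m|)$, and our proof of Theorem 6 still applies.

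For unbounded support the theorem can fail. On the Euclidean line, let $x=\log U$ with $U$ uniform on $(0,1]$, and let $\eta(x)=(1+e^x)/2$. As before, the leftmost sample point is classified as $-1$ with probability tending to $1/2$. The astuteness is then at most $1/4$, while the Bayes accuracy is $3/4$.
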